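# Gluing of Sparse Tables and its Application to the NP-Hardness of Sample-Efficient Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse linear function of $d$ features can be learned under any distribution from $O(k\log d)$ samples by exhaustive search, or from $O(d)$ samples in polynomial time. We prove that the second bound is essentially optimal. Unless $\mathrm{NP}=\mathrm{RP}$, for every $\varepsilon>0$, no polynomial-time algorithm with $d^{1-\varepsilon}$ samples finds a linear predictor noticeably better than zero. This holds even if $k\le d^{\varepsilon}$, the labels are noiseless, the features are polynomially bounded integers, and the predictor may be dense. The result extends to sparse parities, and to arbitrary functions of $r$ linear forms, where it bounds the product of $r$ and the sample size.

The proof rests on a deterministic reduction from 3-SAT to linear systems that have either a $d^{\varepsilon}$-sparse solution or no approximate $d^{1-\varepsilon}$-sparse solution. Its main tool is a lemma that glues sparse signed tables from linear projections.

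**Keywords.** Sparse linear regression; attribute-efficient learning; computational-statistical gap; lossless expander.

## 1. Introduction

We study the following learning task. Given $n$ independent copies of a pair $(x,y)$ such that
$$y=\langle w^*,x\rangle,\qquad w^*\in\mathbb R^d,\qquad \|w^*\|_0\le k, \tag{1.1}$$
find a vector $\widehat w$, sparse or not, that predicts $y$ from a fresh $x$. The distribution of $x$, called the design, is arbitrary.

When time is unrestricted, trying all supports solves (1.1) with $O(k\log d)$ samples. The Lasso does as well in polynomial time under a restricted eigenvalue condition [9]. For general designs, however, no efficient method is known to improve substantially on solving the linear equations, which takes $O(d)$ samples. Whether $\mathrm{poly}(k,\log d)$ samples suffice in polynomial time is a long-standing question; see [13] for a recent account. Over $\mathbb F_2$, it becomes Blum's question on the attribute-efficient learning of parities [11], for which Klivans and Servedio [21] obtained roughly $d^{1-1/k}$ samples.

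Lower bounds for (1.1) are of three kinds. The first kind requires the output to be sparse [16, 17, 23, 27], so it does not apply to general linear predictors. The second concerns particular algorithms, such as the preconditioned Lasso [19]. The third allows dense outputs and Gaussian designs, but relies on average-case conjectures and stops at about $k^2$ samples [12, 20]. Tradeoffs between time and samples have also been derived from worst-case assumptions in [10], for classes built for that purpose.

In this paper, we settle the question for learners that return an arbitrary linear predictor. We show that, unless $\mathrm{NP}=\mathrm{RP}$, they need more than $d^{1-\varepsilon}$ samples when $k\le d^\varepsilon$. This excludes every bound of the form $\mathrm{poly}(k)\,d^{1-\varepsilon}$. Under a subexponential hardness assumption on 3-SAT, the sparsity can be lowered to $2^{(\log\log d)^3}$. For predictors that use $r$ linear forms of $x$, such as neural networks whose first layer has width $r$, we obtain $nr>d^{1-\varepsilon}$. Our designs are not Gaussian. We also do not treat unrestricted predictors, for which there are known obstacles to NP-hardness [3].

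The core of the proof is an inapproximability result for the sparsest solution of a linear system. Classical reductions give factors up to $d^{1/O(\log\log d)}$ for this problem and its finite-field analogue [2, 4, 15]. Polynomial factors for the nearest codeword and closest vector problems were announced in [24], using indicator tables of Reed–Solomon values. We claim no priority for inapproximability over $\mathbb F_2$. Our application needs a factor of nearly $d$, over the reals, for equations that hold only approximately.

Several ingredients are borrowed. Linear equations between marginals of indicator tables go back to [4]. Our hash functions are the expanders of Guruswami, Umans and Vadhan [18], whose linear form was noted by Cheraghchi [14]. Their action on the $\ell_1$ norm is as in [8], and our local improvement argument resembles the decoder of [26]. We also adapt tests for product codes [6, 7] and recursive composition [5], although we do not invoke the PCP theorem. Finally, our design hides a label behind a random codeword and sparse noise, as in Alekhnovich's cryptosystem [1].

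Section 2 describes the construction, and Section 3 proves its soundness. Section 4 derives the lower bounds for learning.

Logarithms are in base 2, and $[T]=\{1,\dots,T\}$. The field $\mathbb K$ is either $\mathbb R$, or $\mathbb F_2$ with $|1|=1$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\|\cdot\|_0$ for the size of the support.

## 2. Problem and construction

A *table* on a finite set $X$ is a function $\mu\colon X\to\mathbb K$. Its *marginal* under a map $g$ is the table
$$(g\mu)(a)=\sum_{z:\,g(z)=a}\mu(z).$$
Taking a marginal increases neither $\|\cdot\|$ nor $\|\cdot\|_0$. A *space* always means a finite-dimensional vector space over $\mathbb F_2$.

Our goal is to represent a table on $\mathbb F_2^N$ with at most $L$ nonzero entries by a few tables of size slightly larger than $L$, tied together by linear equations.

**Assumption 2.1.** The integer $\rho\ge2$ is fixed, and constants in $O(\cdot)$ may depend on it. The integers $N\ge2$ and $\lambda$ satisfy $\lambda\ge A_0\log N$, where $A_0$ is sufficiently large in terms of $\rho$. We set
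$$L=2^\lambda,\qquad b=\lceil(1+2/\rho)\lambda\rceil,\qquad \eta_q=10^{-6}/q.$$

**Definition 2.1 (Lossless family).** A family $(g_t)_{t\in[T]}$ of maps on $X$ is *$(\Lambda,\eta)$-lossless* if
$$\frac1T\sum_{t}|g_t(S)|\ge(1-\eta)|S|\qquad\text{for all }S\subseteq X\text{ with }|S|\le\Lambda .$$
When $\Lambda=2L$, we simply say *$\eta$-lossless*.

The next lemma is the construction of [18, 14]. We include a short proof.

**Lemma 2.1.** *Let $1\le q\le 8N$ and $0\le s\le q$. In time $(q\lambda)^{O(1)}$, one can construct a $(2L4^s,\eta_q)$-lossless family of $(q\lambda)^{O(1)}$ linear maps $f_t\colon\mathbb F_2^q\to\mathbb F_2^{\,b-3+3s}$.*

*Proof.* Set
$$\kappa=\lambda+1+2s,\quad a=\lceil\log(q\kappa/\eta_q)\rceil,\quad h=2^{\rho a},\quad T=2^{(\rho+1)a},\quad I=\lceil\kappa/(\rho a)\rceil .$$
Let $E\in\mathbb F_T[Y]$ be irreducible of degree $q$, with a root $\alpha$. In characteristic 2, irreducible polynomials can be found in deterministic polynomial time [25].

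Regard $z\in\mathbb F_2^q$ as a polynomial of degree less than $q$. Let $z_i=z^{h^i}\bmod E$ and
$$f_t(z)=\big(z_0(t),\dots,z_{I-1}(t)\big),\qquad t\in\mathbb F_T .$$
These maps are $\mathbb F_2$-linear. Their output has at most $(1+1/\rho)\kappa+\log T$ bits. Assumption 2.1 gives $\log T\le\lambda/\rho-5$, so this is at most $b-3+3s$.

Let $S$ be nonempty with $|S|\le2^\kappa\le h^I$. Consider the square matrix with entries $\prod_i z_i(Y)^{j_i}$, where $z\in S$, $0\le j<|S|$, and the $j_i$ are the digits of $j$ in base $h$. At $Y=\alpha$, it is the Vandermonde matrix $(z(\alpha)^j)$, whose nodes are distinct. Its determinant is therefore a nonzero polynomial, of degree at most $|S|Ihq$.

At $Y=t$, columns with the same value of $f_t$ coincide. Subtracting columns shows that $(Y-t)^{|S|-|f_t(S)|}$ divides the determinant. Hence
$$\sum_t\big(|S|-|f_t(S)|\big)\le|S|Ihq\le\eta_qT|S|.\qquad\square$$

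Once $q$ is fixed, the family with $s=0$ can be applied to any space of dimension at most $q$, through a fixed embedding. We call its members the *fingerprints* of that space. We pad their values to $b$ bits when convenient.

**Definition 2.2 (Gluing family).** A *view* of a space $V$ is a linear map $\pi$ defined on $V$. We identify the points of $\pi(V)$ with the cosets of $\ker\pi$. The *overlap* of two views $\pi,\psi$ is $V/(\ker\pi+\ker\psi)$. Tables on $\pi(V)$ and $\psi(V)$ are *$\delta$-consistent* if their marginals on the overlap differ by at most $\delta$ in norm.

A finite family $\mathcal A$ of views, possibly with repetitions, is *$G$-gluing* if the following holds for every $\delta\ge0$. Whenever tables $(\mu_\pi)_{\pi\in\mathcal A}$ are pairwise $\delta$-consistent and $\sigma:=\sum_\pi\|\mu_\pi\|_0\le L$, there is a table $\mu$ on $V$ with
$$\|\mu\|_0\le\sigma,\qquad \|\pi\mu-\mu_\pi\|\le G\delta\quad\text{for all }\pi\in\mathcal A .$$

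A *port* of $V$ is a linear map $V\to\mathbb F_2^b$. Given a list of ports, each of the next two examples provides views of smaller rank such that every port factors through one of them. Both families are shown to be gluing in Section 3.

**Example 2.1 (Quotient views).** Let $q=\dim V\ge b+4$ and $s=\lfloor(q-b)/4\rfloor$. Take $(f_t)$ from Lemma 2.1 with these parameters. Since $\dim\ker f_t\ge s$, we may choose subspaces $K_t\subseteq\ker f_t$ of dimension $s$.

The *basic views* are three copies of the family $(V\to V/K_t)_{t\in[T]}$. For each port $\ell$, we add the view $V\to V/J_\ell$, where $J_\ell\subseteq\ker\ell$ has dimension $s$. All these views have rank $q-s$.

**Example 2.2 (Axis views).** Let $V=\mathbb F_2^{D\times D\times D}$, with $q=D^3$ and $D>b$. Let $(f_t)$ be the fingerprints of $\mathbb F_2^D$. Let $F^i_t$ apply $f_t$ to every line of an array parallel to axis $i$. Maps acting along different axes commute. The *basic views* are the $F^i_t$, for $i\in[3]$ and $t\in[T]$.

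Write $z^{(1)},\dots,z^{(D)}$ for the slices of $z$ obtained by fixing its first index. A port has the form $\ell(z)=\sum_j\ell^{(j)}(z^{(j)})$. Let $\ell_{\le j}(z)$ be the sum of the first $j$ terms. For each port, each $j\in[D]$ and each $t\in[T]$, we add the views
$$\psi_{j,t}(z)=\big(F^1_tz,\ z^{(j)},\ \ell_{\le j-1}(z)\big),\qquad \chi_{j,t}(z)=\big(F^2_tz,\ \ell_{\le j}(z)\big).$$
All these views have rank at most $(b+1)D^2+b$.

Algorithm 1 applies the two examples recursively. It returns a list $w$ of unknown tables, homogeneous equations $Mw=0$, and one *output* $O_jw$ for each port $\ell_j$. Each output is a table on $\mathbb F_2^b$ and is a marginal of one of the unknown tables.

> **Algorithm 1.** $\mathrm{Encode}(V;\ell_1,\dots,\ell_P)$, for $\dim V\le N$.
>
> 1. If $\dim V\le b+3$, return one unknown table $w$ on $V$, no equations, and the outputs $\ell_jw$.
> 2. If $\dim V>b^6$, let $D=\lceil(\dim V)^{1/3}\rceil$. Replace $V$ by $\mathbb F_2^{D\times D\times D}$, compose the ports with a linear surjection onto the former $V$, and use Example 2.2 below. Otherwise use Example 2.1. Set $q=\dim V$.
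> 3. For each $j\in[P]$:
>    - Let $\mathcal L_j$ consist of $\ell_j$ and the fingerprints of $V$. Let $\mathcal A_j$ be the family of views for this list of ports.
>    - For each $\pi\in\mathcal A_j$, call Encode on $\pi(V)$ with fresh unknowns. Its ports are those induced by the members of $\mathcal L_j$ that factor through $\pi$, and by the fingerprints of the overlaps of $\pi$ with the other views of $\mathcal A_j$.
>    - For each pair of views in $\mathcal A_j$ and each fingerprint of their overlap, equate the two corresponding outputs.
>    - For each member of $\mathcal L_j$, designate one of the corresponding outputs.
> 4. For each $j>1$ and each fingerprint of $V$, equate its designated outputs in rounds $j$ and $1$.
> 5. Return all unknowns and equations, with the designated outputs of $\ell_1,\dots,\ell_P$.

**Proposition 2.1.** *Algorithm 1 runs in time $P^{O(1)}2^{O(\lambda)}$. It creates at most $P\,N^{O(1)}2^{O(\log^2\lambda)}$ tables, each with at most $2^{b+3}$ entries, and $M$ has entries in $\{0,\pm1\}$. For every $z\in V$, the system has a solution in which each table is a unit mass and $O_jw$ is the unit mass at $\ell_j(z)$.*

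*Proof.* Suppose that a call has initial dimension $q_0>b^6$. Then $D\ge b^2$ and $q\le8q_0$. Since $b$ is large, its recursive calls have dimension at most $2bD^2\le12q_0^{5/6}\le q_0^{9/10}$. In any other non-terminal call, the excess $q-b$ is multiplied by at most $7/8$, so a branch contains $O(\log b)$ such calls. Along every branch, the non-terminal calls therefore satisfy
$$\prod q\le N^{O(1)}2^{O(\log^2\lambda)}. \tag{2.1}$$

A non-terminal call has $q>\lambda$. If it has $P$ ports, it makes $Pq^{O(1)}$ calls, each with $q^{O(1)}$ ports. The bounds on size and time now follow from (2.1). Every equation compares marginals of two different unknown tables, so its coefficients lie in $\{0,\pm1\}$.

For the last claim, lift $z$ if Step 2 has enlarged $V$. By induction, give the call on $\pi(V)$ the solution associated with $\pi(z)$. Every output is then the unit mass at the value of the corresponding map at $z$, so all the equations hold. $\square$

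## 3. Soundness analysis

The main result of this section is Proposition 3.1. To reach it, we show that every sparse approximate solution of $Mw=0$ describes a single sparse table on $V$. We begin with elementary properties of lossless families.

**Lemma 3.1.** *In (i)–(iii), let $(g_t)$ be $\eta$-lossless on $X$.*

(i) *Let $\|\nu\|_0\le2L$. In each fibre of $g_t$, choose a point maximizing $|\nu|$, called its leader. On average over $t$, the sum of $|\nu|$ over the non-leaders is at most $\eta\|\nu\|$. Consequently,*
$$(1-2\eta)\|\nu\|\le\max_t\|g_t\nu\|. \tag{3.1}$$

(ii) *Applying the same $g_t$ to $r$ components in $X$, and leaving any other components unchanged, gives an $r\eta$-lossless family.*

(iii) *Following each $g_t$ by an independently indexed $\eta'$-lossless family gives an $(\eta+\eta')$-lossless family.*

(iv) *If $(g_t)$ is linear and $(\Lambda,\eta)$-lossless, and $W$ is a subspace with $|W|\le\Lambda$, then $W\cap\ker g_t\ne\{0\}$ for at most a fraction $2\eta$ of the indices.*

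*Proof.* (i) The leaders have total weight $\int_0^\infty|g_t(\{|\nu|>\theta\})|\,d\theta$, whose average is at least $(1-\eta)\|\nu\|$. Moreover, $\|g_t\nu\|$ is at least the weight of the leaders minus that of the non-leaders.

(ii) Given a set $S$ with $|S|\le 2L$, apply (i) to the real table that counts the values of one component on $S$. By a union bound, on average at least $(1-r\eta)|S|$ points of $S$ have a leader in all $r$ components. These points have distinct images.

(iii) Apply the definition twice.

(iv) A nontrivial intersection implies $|g_t(W)|\le|W|/2$. $\square$

**Lemma 3.2 (Extension).** *Let $\mathcal A$ be $G$-gluing, let $\mathcal B$ be another family of views, and let $\eta<1/2$. Suppose that for each $\psi\in\mathcal B$ there is an $\eta$-lossless linear family $(g_t)$ on $\psi(V)$ such that every $g_t\psi$ factors through a view of $\mathcal A$. Then $\mathcal A\cup\mathcal B$ is $\frac{G+1}{1-2\eta}$-gluing.*

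*Proof.* Let $\mu$ be obtained by gluing the tables of $\mathcal A$. For $\psi\in\mathcal B$, the table $\nu=\psi\mu-\mu_\psi$ has at most $2L$ nonzero entries. Write $g_t\psi=h\pi$ with $\pi\in\mathcal A$. This map factors through the overlap of $\pi$ and $\psi$. Therefore
$$\|g_t\nu\|\le\|h(\pi\mu-\mu_\pi)\|+\|h\mu_\pi-g_t\mu_\psi\|\le(G+1)\delta .$$
We conclude with (3.1). $\square$

The next lemma is the central step. It reduces the gluing of sparse signed tables to the gluing of single points.

**Lemma 3.3 (Gluing).** *Let $\pi^i_t$, for $i\in[3]$ and $t\in[T]$, be views of $V$ with kernels $K^i_t$, and let $0<\eta\le10^{-3}$. Assume the following for every permutation $(i,j,l)$ of $(1,2,3)$ and every $t\in[T]$.*

(a) *The family $(\pi^i_u)_{u\in[T]}$ is $\eta$-lossless.*

(b) *The maps $V/K^i_t\to V/(K^i_t+K^j_u+K^l_v)$, indexed by $(u,v)\in[T]^2$, form an $\eta$-lossless family.*

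(c) *Let $E\subseteq[T]^2$ have density at least $1-66\eta$. Let $A,B_u,C_v$ be cosets of $K^i_t,K^j_u,K^l_v$ that intersect pairwise whenever $(u,v)\in E$. Then some $z\in V$ lies in $B_u\cap C_v$ for at least $\frac9{10}T^2$ pairs $(u,v)\in E$.*

*Then these $3T$ views form a $(3T/\eta)$-gluing family.*

*Proof.* Let $(\mu_\pi)$, $\sigma$ and $\delta$ be as in Definition 2.2.

***Candidate support.*** Start with $X=\varnothing$. As long as possible, add to $X$ a new point $z$ such that $\pi(z)\in\operatorname{supp}\mu_\pi\cup\pi(X)$ for at least $3/5$ of the views. Throughout this process,
$$\sum_\pi|\operatorname{supp}\mu_\pi\cup\pi(X)|\le\sigma+\tfrac25\cdot3T|X| .$$
If $|X|$ reached $\sigma+1\le2L$, then (a) would give $(\frac35-\eta)3T(\sigma+1)\le\sigma$, which is false. So the final set satisfies $|X|\le\sigma$.

Among the tables supported in $X$, choose $\mu$ minimizing
$$\Phi=\frac1T\sum_\pi\|\nu_\pi\|,\qquad \nu_\pi:=\mu_\pi-\pi\mu .$$
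The residuals $\nu_\pi$, also written $\nu^i_t$, are pairwise $\delta$-consistent. Each has at most $2L$ nonzero entries. It suffices to prove that $\Phi\le3\delta/\eta$, so suppose that $\Phi>3\delta/\eta$.

***Cells.*** For a triple $(t,u,v)$, call a coset of $K^1_t+K^2_u+K^3_v$ a *cell*. Each of the tables $\nu^1_t,\nu^2_u,\nu^3_v$ has a leader in each cell. Define the *error* $e$ of a cell as the sum of two quantities:

- the total weight of the non-leaders of the three tables in the cell;
- the norms, restricted to the cell, of the three differences of marginals on the pairwise overlaps.

By (b) and Lemma 3.1(i),
$$\mathbb E_{t,u,v}\sum_{\text{cells}}e\le\eta\Phi+3\delta\le2\eta\Phi. \tag{3.2}$$

Let $\nu,\nu'$ be two of the three tables, with kernels $K,K'$ and leaders $A,A'$ in a given cell. Comparing their marginals at the coset $A+K'$ gives
$$\big|\nu(A)-\nu'(A')\mathbf 1_{A'\subseteq A+K'}\big|\le e .$$
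It follows that
$$|\nu(A)|>e\quad\Longrightarrow\quad A\cap A'\neq\varnothing\ \text{ and }\ |\nu(A)-\nu'(A')|\le e. \tag{3.3}$$

***A popular point.*** By symmetry, assume that $\frac1T\sum_t\|\nu^1_t\|\ge\Phi/3$. Draw $(t,A)$ with probability proportional to $|\nu^1_t(A)|$, and draw $u,v$ uniformly. Call the draw *good* if the cell containing $A$ has error $e\le|\nu^1_t(A)|/10$.

In a given cell, the cosets $A$ that are not good have total weight at most $11e$: at most $10e$ for the leader and $e$ for the others. By (3.2), a draw fails to be good with probability at most $66\eta$.

Fix $(t,A)$, with $c:=\nu^1_t(A)\ne0$, for which the set $E$ of good pairs $(u,v)$ has density at least $1-66\eta$. For such a pair, $A$ is a leader. Let $B$ and $C$ be the leaders of $\nu^2_u$ and $\nu^3_v$ in its cell. By (3.3), both meet $A$, and both have values within $|c|/10$ of $c$. Since $|\nu^2_u(B)|>e$, a further application of (3.3) shows that $B$ meets $C$.

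Among the cosets of $K^2_u$ that meet $A$, the coset $B$ is the unique maximizer of $|\nu^2_u|$. It therefore depends only on $u$. Similarly, $C$ depends only on $v$.

Condition (c) now gives a point $z$ such that $|\nu_\pi(\pi z)-c|\le|c|/10$ for at least $9/10$ of the views in each of the last two families. This inequality thus holds for at least $3/5$ of all views.

***Contradiction.*** For these views, $\pi(z)\in\operatorname{supp}\nu_\pi\subseteq\operatorname{supp}\mu_\pi\cup\pi(X)$. Hence $z\in X$. Add $c$ to $\mu(z)$. The norm of each of these residuals decreases by at least $\frac45|c|$, and every other norm increases by at most $|c|$. Since $\frac35\cdot\frac45>\frac25$, this contradicts the minimality of $\Phi$. $\square$

**Lemma 3.4.** *The families of Examples 2.1 and 2.2 are $q^{O(1)}$-gluing.*

*Proof.* ***Quotient views.*** Let $W$ be a subspace of dimension at most $2s$. We first show that
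$$\text{the maps }V/W\to V/(W+K_t)\text{ form an }\eta_q\text{-lossless family.} \tag{3.4}$$
Take $S\subseteq V/W$ with $|S|\le2L$, and let $\widetilde S\subseteq V$ be its preimage. The set $\widetilde S+K_t$ has at least $|f_t(\widetilde S)|\,|K_t|$ elements, while a coset of $W+K_t$ has at most $|W||K_t|$. The image of $S$ therefore has at least $|f_t(\widetilde S)|/|W|$ elements. Since $|\widetilde S|=|S||W|\le2L4^s$, Lemma 2.1 gives (3.4).

Conditions (a) and (b) of Lemma 3.3 follow from (3.4) and Lemma 3.1(iii), with $\eta=2\eta_q$.

For (c), let $E'\subseteq E$ consist of the pairs for which the sum $K_t+K_u+K_v$ is direct. By two applications of Lemma 3.1(iv), $E'$ has density at least $1-136\eta_q$. For $(u,v)\in E'$, the three pairwise intersections of $A,B_u,C_v$ are single points. Their successive differences lie in $K_t,K_u,K_v$ and sum to zero, so the three points coincide.

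Choose $u_0$ whose row in $E'$ has density at least $1-136\eta_q$, and let $\{z\}=A\cap B_{u_0}$. If both $(u_0,v)$ and $(u,v)$ lie in $E'$, then $A\cap C_v=\{z\}$, and so $z\in B_u$. Such pairs $(u,v)$ have density at least $1-272\eta_q\ge9/10$.

The basic views are therefore gluing. The views $V\to V/J_\ell$ are added by Lemma 3.2, using (3.4) with $W=J_\ell$.

***Axis views.*** Every operation along an axis below acts on at most $D^2$ lines. By Lemma 3.1(ii), it is $D^2\eta_q$-lossless. Set $\eta=2D^2\eta_q=2\cdot10^{-6}/D$. Then (a) holds. By symmetry, it suffices to check (b) and (c) for $(i,j,l)=(1,2,3)$.

The map $F^1_tF^2_uF^3_v$ vanishes on all three kernels. Points of $F^1_t(V)$ separated by $F^2_uF^3_v$ are therefore separated in the triple quotient. Condition (b) follows from Lemma 3.1(iii).

For (c), let $\beta_u$ be the value of $F^2_u$ on $B_u$, and $\gamma_v$ the value of $F^3_v$ on $C_v$. Then
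$$F^3_v\beta_u=F^2_u\gamma_v\qquad\text{for }(u,v)\in E .$$
Let $U_0$ be the set of $u$ whose row in $E$ has density at least $1-1/(30D)$. Since $66\eta\le1/(900D)$, Markov's inequality shows that $U_0$ has density at least $29/30$.

By Lemma 3.1(iv), any set containing at least half of the fingerprints has trivial common kernel. We can thus choose $u_1,\dots,u_D\in U_0$ such that $(f_{u_1},\dots,f_{u_D})$ is injective on $\mathbb F_2^D$. Apply a linear left inverse of this map along axis 2 to $(\beta_{u_1},\dots,\beta_{u_D})$, and call the result $z$.

Let $U_1$ be the set of $v$ such that $(u_i,v)\in E$ for all $i$. Its density is at least $29/30$. For $v\in U_1$, we have $F^3_v\beta_{u_i}=F^2_{u_i}\gamma_v$ for all $i$, and applying the left inverse gives $F^3_vz=\gamma_v$.

Now let $u\in U_0$. For every $v\in U_1$ with $(u,v)\in E$,
$$F^3_v(F^2_uz-\beta_u)=F^2_u\gamma_v-F^3_v\beta_u=0 .$$
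More than half of the indices $v$ qualify, so $F^2_uz=\beta_u$. The set $E\cap(U_0\times U_1)$ has density at least $9/10$, which proves (c).

It remains to add the views $\psi_{j,t}$ and $\chi_{j,t}$. Put $\chi_{0,t}=F^2_t$.

- Applying $f_u$ along axis 2 to the arrays in $\psi_{j,t}$ gives a map that factors through $\chi_{j-1,u}$.
- Applying $f_u$ along axis 1 to the array in $\chi_{j,t}$ gives a map that factors through $\psi_{j,u}$.

All the additional views can thus be added, for all ports simultaneously, in $2D$ applications of Lemma 3.2. The final gluing constant is at most
$$(1-\eta)^{-2D}\,(3T/\eta+2D)=q^{O(1)}.\qquad\square$$

**Lemma 3.5.** *There is $G=N^{O(1)}2^{O(\log^2\lambda)}$ for which the system of Algorithm 1 has the following property. For every $w$ with $\|w\|_0\le L$, some table $\mu$ on $V$ satisfies*
$$\|\mu\|_0\le\|w\|_0,\qquad\|\ell_j\mu-O_jw\|\le G\|Mw\|\quad\text{for all }j .$$

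*Proof.* We use induction on the recursion. In a terminal call, take $\mu=w$. Otherwise, let $\delta=\|Mw\|$, and let $G'$ be a constant valid for all the recursive calls. They provide tables $\mu_{j,\pi}$ whose supports have total size at most $\|w\|_0$.

Fix $j$ and two views in $\mathcal A_j$. Consider the difference of the marginals of their tables on the overlap. By the equations of Step 3, each of its fingerprints has norm at most $(2G'+1)\delta$. By (3.1), the two tables are $2(2G'+1)\delta$-consistent.

Lemma 3.4 then gives a table $\mu_j$ on $V$ with $\|\mu_j\|_0\le\|w\|_0$. Its marginals under the members of $\mathcal L_j$ are within $\delta_1=q^{O(1)}(G'+1)\delta$ of the designated outputs.

By Step 4, each fingerprint of $\mu_j-\mu_1$ has norm at most $2\delta_1+\delta$. This table has at most $2L$ nonzero entries, so (3.1) gives $\|\mu_j-\mu_1\|\le4\delta_1+2\delta$. Thus $\mu=\mu_1$ serves all the ports, with error at most $5\delta_1+2\delta$. If $V$ was enlarged in Step 2, take the marginal of $\mu$ on the original space.

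Each level multiplies $G'+1$ by $q^{O(1)}$, and (2.1) completes the proof. $\square$

**Proposition 3.1.** *For every $\varepsilon\in(0,1)$, there are a constant $A_0$ and a deterministic algorithm with the following property. Its input is a 3-CNF formula with at most $N$ variables and $N$ clauses, and an integer $\lambda\ge A_0\log N$. In time $2^{O(\lambda)}$, it returns integers*
$$d\in[2^\lambda,2^{2\lambda}],\qquad k\le\min\big\{d^\varepsilon,\ N^{O(1)}2^{O(\log^2\lambda)}\big\},$$
*a matrix $M$ with $d$ columns and entries in $\{0,\pm1\}$, and a vector $m\in\{0,1\}^d$. Over both $\mathbb R$ and $\mathbb F_2$:*

(i) *if the formula is satisfiable, some $w^*\in\{0,1\}^d$ satisfies $\|w^*\|_0\le k$, $Mw^*=0$ and $\langle m,w^*\rangle=1$;*

(ii) *otherwise, $|\langle m,w\rangle|\le k\|Mw\|$ for every $w$ with $\|w\|_0\le d^{1-\varepsilon}$.*

*Proof.* Take $\rho=\lceil4/\varepsilon\rceil$ and $V=\mathbb F_2^N$, with fingerprints $f_t\colon V\to\mathbb F_2^{b-3}$. For a clause $C$, let $z_C$ denote the three bits that it reads. Run Algorithm 1 with the ports $\ell_{C,t}(z)=(z_C,f_t(z))$.

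Add equations stating that the output of $\ell_{C,t}$ vanishes wherever its first component falsifies $C$. Let $\langle m,w\rangle$ be the sum of the entries of the first output. Let $k$ be the larger of the number of tables and $3N(G+1)$, where $G$ is an integer bound given by Lemma 3.5.

For $A_0$ large enough, $16k\le2^{\lambda/\rho}$. We may therefore add unused unknowns to reach $d=2^{\lceil(1+3/\rho)\lambda\rceil}$. Then $k\le d^\varepsilon$ and $d^{1-\varepsilon}\le L$. Claim (i) follows from Proposition 2.1.

For (ii), let $\delta=\|Mw\|$ and take $\mu$ from Lemma 3.5. Let $\mu_C$ be the restriction of $\mu$ to the assignments that falsify $C$. The table $f_t\mu_C$ is the part of $\ell_{C,t}\mu$ on which the output is required to vanish. Hence $\|f_t\mu_C\|\le(G+1)\delta$ for every $t$, and (3.1) gives $\|\mu_C\|\le2(G+1)\delta$. Every assignment falsifies some clause, so
$$|\langle m,w\rangle|\le\|\mu\|+G\delta\le\sum_C\|\mu_C\|+G\delta\le k\delta.\qquad\square$$

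**Remark 3.1.** With $\lambda=\lceil A_0\log N\rceil$, the reduction takes polynomial time. In particular, the sparsest solution of a real linear system is NP-hard to approximate within a factor $d^{1-2\varepsilon}$.

## 4. Application to the learning of sparse linear functions

We now turn the system of Proposition 3.1 into a design. The design depends on a satisfying assignment, but a small sample from it can be simulated without knowing that assignment.

### 4.1. Learning tasks

In each of the following tasks, $y=\langle w^*,x\rangle$ almost surely, for some $w^*\in\{0,1\}^d$ with $\|w^*\|_0\le k$. The learner receives $n$ samples and returns an $r\times d$ matrix $W$. Here $n$ and $r$ are positive integers computable in time polynomial in $d$.

- **(L) Linear prediction.** The features are integers, $y\in\{-1,1\}$, $r=1$, and $W$ is rational. The learner succeeds if $\mathbb E[y\,\varphi(Wx)]\ge1/d$ for some monotone $\varphi\colon\mathbb R\to[-1,1]$.
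- **(N) Narrow prediction.** The features are real, $y\in\{-1,1\}$, and $W$ is rational. The learner succeeds if $\mathbb E[y\,\varphi(Wx)]\ge1/d$ for some measurable $\varphi\colon\mathbb R^r\to[-1,1]$.
- **(P) Parity.** The features, the label and $W$ are over $\mathbb F_2$. The learner succeeds if $\mathbb E[(-1)^y\varphi(Wx)]\ge1/d$ for some $\varphi\colon\mathbb F_2^r\to[-1,1]$.

The learner need not find $\varphi$. In (N), it may request any feature to accuracy $2^{-j}$ at cost $j$, and it must work with any valid answers.

**Remark 4.1.** Task (L) is easier than regression with the squared loss, for which the zero predictor has risk 1. Indeed, let $\varphi$ clip its argument to $[-1,1]$. Then
$$1-2\,\mathbb E[y\,\varphi(Wx)]\le\mathbb E(y-\varphi(Wx))^2\le\mathbb E(y-Wx)^2 .$$
Any linear predictor with risk at most $1-2/d$, before or after clipping, therefore succeeds. Taking $\varphi$ to be a threshold shows that (L) also covers weak learning of sparse halfspaces by arbitrary halfspaces.

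**Remark 4.2.** Exhaustive search solves all three tasks with $r=1$ and $O(k\log d)$ samples, by the union bound. Gaussian elimination solves (L) and (P) with $O(d)$ samples, because a fresh $x$ lies outside the span of $n$ earlier ones with probability at most $d/(n+1)$.

### 4.2. Existence of a hard design

Fix $\varepsilon\in(0,1)$ and suppose that $nr\le d^{1-\varepsilon}$. Let $d,k,M,m$ be given by Proposition 3.1 with parameter $\varepsilon/3$. Let $Q$ be $d$ plus the number of rows of $M$, and set
$$\Gamma=4kQd,\qquad B=2dQ\Gamma,\qquad p=\frac1{10nk}.$$

Let $R\subseteq[d]$ contain each coordinate independently with probability $p$. Let $M_R$ be the matrix $M$ with one additional row for each $i\in R$, namely the $i$-th unit vector. A sample is generated as
$$x=y\,m+M_R^\top g, \tag{4.1}$$
where the label $y$ is uniform, and $R,y,g$ are independent and drawn afresh for each sample. The entries of $g$ are independent and uniform on $\{-B,\dots,B\}$ in (L), on $[-B,B]$ in (N), and on $\mathbb F_2$ in (P). In the first two cases, $\|x\|_\infty\le1+QB=d^{O(1)}$.

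Suppose that the formula is satisfiable. Whenever $R$ avoids $\operatorname{supp}w^*$, we have $M_Rw^*=0$, and therefore $\langle w^*,x\rangle=y$. The hard distribution $\mathcal D^*$ is the law of $(x,y)$ conditioned on this event.

Call $(W,R)$ *informative* if the row space of $W$ contains a vector $v$ such that
$$\langle m,v\rangle=1,\qquad\|M_Rv\|\le1/\Gamma. \tag{4.2}$$
This can be decided by linear programming over $\mathbb R$, and by Gaussian elimination over $\mathbb F_2$.

**Lemma 4.1.** *If $(W,R)$ is not informative, then, conditionally on $R$, every admissible $\varphi(Wx)$ has correlation at most $1/(2d)$ with the label.*

*Proof.* Every $v$ in the row space of $W$ satisfies $|\langle m,v\rangle|\le\Gamma\|M_Rv\|$. The linear functional $M_Rv\mapsto\langle m,v\rangle$ is therefore well defined, and it is represented by a vector $u$. Over $\mathbb R$, the Hahn–Banach theorem allows us to take $\|u\|_\infty\le\Gamma$. Thus $Wm=WM_R^\top u$, and
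$$Wx=WM_R^\top(g+yu).$$

In (P), this vector is independent of $y$.

In (N), the correlation is at most the total variation distance between $g+u$ and $g-u$. This distance is at most $Q\Gamma/B=1/(2d)$.

In (L), put $\beta=M_RW^\top$ and $u'=\Gamma\operatorname{sign}(\beta)$, which is an integer vector. We have $|\langle\beta,u\rangle|\le\langle\beta,u'\rangle$. By monotonicity, the correlation is at most
$$\tfrac12\big|\mathbb E\,\varphi(\langle\beta,g+u'\rangle)-\mathbb E\,\varphi(\langle\beta,g-u'\rangle)\big| .$$
This is bounded by the total variation distance between $g+u'$ and $g-u'$, which is at most $2Q\Gamma/(2B+1)\le1/(2d)$. $\square$

**Lemma 4.2.** *Suppose that the formula is unsatisfiable and that $d$ is large enough. For every $W$, the pair $(W,R)$ is informative with probability at most $d^{-2}$.*

*Proof.* For $v$ in the row space of $W$, let $H(v)=\{i:|v_i|>1/\Gamma\}$. If $v$ satisfies (4.2), then $R$ avoids $H(v)$.

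We claim that $|H(v)|>d^{1-\varepsilon/3}$ for such a $v$. Otherwise, let $v'$ be the restriction of $v$ to $H(v)$, so that $\|v-v'\|\le d/\Gamma$. Proposition 3.1(ii) gives
$$1-\frac d\Gamma\le|\langle m,v'\rangle|\le k\|Mv'\|\le\frac{k(1+Qd)}{\Gamma},$$
which contradicts $\Gamma=4kQd$.

Over $\mathbb R$, the set $H(v)$ is determined by the signs of $2d$ affine functions of $r$ coefficients. There are at most $\sum_{j\le r}2^j\binom{2d}{j}\le(5d)^r$ such sign patterns. Over $\mathbb F_2$, there are at most $2^r$ vectors $v$.

Since $k\le d^{\varepsilon/3}$ and $nr\le d^{1-\varepsilon}$, a union bound shows that the probability in question is at most
$$(5d)^r\exp\big(-p\,d^{1-\varepsilon/3}\big)\le\Big(5d\,e^{-d^{\varepsilon/3}/10}\Big)^r\le d^{-2}.\qquad\square$$

### 4.3. Algorithm and lower bound

> **Algorithm 2.** Deciding 3-SAT with a learner.
>
> 1. Construct $M$ and $m$, and draw $n$ independent samples from (4.1).
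> 2. Run the learner to obtain $W$. Reject if it exceeds its time bound or does not return an $r\times d$ matrix.
> 3. Draw $30d$ fresh sets $R$. Accept if $(W,R)$ is informative for at least one of them.

In task (N), requests for features are answered by drawing the digits of $g$ as they are needed. The discrete distributions can be sampled from fair bits with negligible error.

**Proposition 4.1.** *For every $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Consider any of the tasks (L), (N) and (P), with $\|x\|_\infty\le d^C$ in the first two. Suppose that a randomized learner runs in time polynomial in $d$ and satisfies $nr\le d^{1-\varepsilon}$ for all large $d$.*

(i) *If it succeeds with probability at least $2/3$ on every instance with $k\le d^\varepsilon$, then $\mathrm{NP}=\mathrm{RP}$.*

(ii) *If it does so on every instance with $k\le2^{(\log\log d)^3}$, then, for every $\gamma>0$, 3-SAT has a randomized algorithm with running time $2^{O(N^\gamma)}$.*

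*Proof.* (i) Take $\lambda=\lceil A_0\log N\rceil$, so that Algorithm 2 runs in polynomial time. By Lemma 4.2, it accepts an unsatisfiable formula with probability at most $30/d$.

Suppose that the formula is satisfiable. With probability at least $1-npk=9/10$, all the sets $R$ drawn in Step 1 avoid $\operatorname{supp}w^*$. Conditionally on this event, the samples are independent with law $\mathcal D^*$. The learner then succeeds with probability at least $2/3$.

Fix a successful $W$. Lemma 4.1 gives
$$\frac1d\le\mathbb P\big[(W,R)\text{ is informative}\ \big|\ R\cap\operatorname{supp}w^*=\varnothing\big]+\frac1{2d}.$$
The conditioning event has probability at least $9/10$. A fresh $R$ therefore makes $(W,R)$ informative with probability at least $1/(3d)$. Altogether, Algorithm 2 accepts with probability at least
$$\tfrac9{10}\cdot\tfrac23\,(1-e^{-10})>\tfrac12 .$$
Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [22].

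(ii) Take $\lambda=\lceil N^\gamma\rceil$. Proposition 3.1 gives $k\le2^{O((\log\log d)^2)}$, which is at most $2^{(\log\log d)^3}$ for large $N$. The same analysis applies, and the running time is $2^{O(N^\gamma)}$. $\square$

**Remark 4.3.** Consider a learner for (L) that uses $O\big((k\log d)^a\,d^{1-\theta}\big)$ samples, for constants $a>0$ and $\theta\in(0,1]$. It satisfies the hypothesis of (i) with $\varepsilon=\theta/(a+2)$. The conclusion also applies when the labels carry independent, efficiently samplable noise, because the reduction can add that noise itself.

## 5. Conclusion

We have determined the exponent of $d$ in the number of samples that efficient, distribution-free learning of sparse linear functions by linear predictors requires. Unless $\mathrm{NP}=\mathrm{RP}$, this exponent is 1, which is attained by ignoring sparsity. The same bound holds for parities learned by parities. For predictors built on $r$ linear forms, it degrades by at most a factor $r$.

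Two questions remain. The first is whether a comparable bound holds for Gaussian designs, since our simulation relies on rare perturbations of individual features. The second is whether the sparsity in Proposition 4.1(ii) can be made polylogarithmic, which would require removing the factor $2^{O(\log^2\lambda)}$ from (2.1).

## References

[1] M. Alekhnovich, More on average case vs approximation complexity, FOCS, 2003.

[2] E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, *Theoret. Comput. Sci.* 209, 1998.

[3] B. Applebaum, B. Barak and D. Xiao, On basing lower-bounds for learning on worst-case assumptions, FOCS, 2008.

[4] S. Arora, L. Babai, J. Stern and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, *J. Comput. System Sci.* 54, 1997.

[5] S. Arora and S. Safra, Probabilistic checking of proofs: a new characterization of NP, *J. ACM* 45, 1998.

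[6] L. Babai, L. Fortnow and C. Lund, Non-deterministic exponential time has two-prover interactive protocols, *Comput. Complexity* 1, 1991.

[7] E. Ben-Sasson and M. Sudan, Robust locally testable codes and products of codes, *Random Structures Algorithms* 28, 2006.

[8] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, Allerton, 2008.

[9] P. Bickel, Y. Ritov and A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.* 37, 2009.

[10] G. Blanc, C. Koch, C. Strassle and L.-Y. Tan, Computational-statistical tradeoffs from NP-hardness, FOCS, 2025.

[11] A. Blum, On-line algorithms in machine learning, in *Online Algorithms: The State of the Art*, Springer, 1998.

[12] R.-D. Buhai, J. Ding and S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, arXiv:2402.14103, 2024.

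[13] G. Chandrasekaran, R. Meka and K. Stavropoulos, Sparse linear regression is easy on random supports, arXiv:2511.06211, 2025.

[14] M. Cheraghchi, *Applications of Derandomization Theory in Coding*, PhD thesis, EPFL, 2010.

[15] I. Dinur, G. Kindler, R. Raz and S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, *Combinatorica* 23, 2003.

[16] D. Foster, H. Karloff and J. Thaler, Variable selection is hard, COLT, 2015.

[17] A. Gupte, N. Vafa and V. Vaikuntanathan, Sparse linear regression and lattice problems, arXiv:2402.14645, 2024.

[18] V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. ACM* 56, 2009.

[19] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Distributional hardness against preconditioned Lasso via erasure-robust designs, arXiv:2203.02824, 2022.

[20] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, COLT, 2024.

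[21] A. Klivans and R. Servedio, Toward attribute efficient learning of decision lists and parities, *J. Mach. Learn. Res.* 7, 2006.

[22] K.-I. Ko, Some observations on the probabilistic algorithms and NP-hard problems, *Inform. Process. Lett.* 14, 1982.

[23] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* 24, 1995.

[24] OpenAI, announcement of polynomial-factor NP-hardness for the closest vector and nearest codeword problems, 2026.

[25] V. Shoup, New algorithms for finding irreducible polynomials over finite fields, *Math. Comp.* 54, 1990.

[26] M. Sipser and D. Spielman, Expander codes, *IEEE Trans. Inform. Theory* 42, 1996.

[27] Y. Zhang, M. Wainwright and M. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, COLT, 2014.
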